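# Perfect sampling of random forests with arbitrary weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

A random forest of a weighted graph is an acyclic set of edges, chosen with probability proportional to the product of its weights. We show that on a connected simple graph with $n$ vertices, $m$ edges and any positive weights, such a forest can be sampled exactly in an expected number of real-arithmetic operations of order $\min\{n^2\log n,\ nm^{2/3}\log^{7/3}n\}$. The bound does not involve the weights. It is subquadratic in $m$ for every graph, and nearly linear for complete graphs. The best earlier general bound that we know is of order $mn$, up to logarithms of $n$ and of the weights. Smaller bounds are obtained for planar graphs and for sparse graphs with equal weights.

*Keywords:* Annealed importance sampling; loop-erased random walk; perfect sampling; random contraction; trees and forests

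## 1. Introduction

Let $G=(V,\mathcal E)$ be a connected simple graph with $V=\{1,\dots,n\}$ and $m$ edges, and let each edge $e$ carry a weight $W_e>0$. We identify a spanning forest with its edge set. The forest distribution of $G$ is

$$\pi_G(F)=\frac{W(F)}{Z(G)},\qquad W(F)=\prod_{e\in F}W_e, \tag{1}$$

where $Z(G)$ is the sum of $W(F)$ over all forests. Distributions of this form arise as posteriors for forest-structured graphical models [3]. The weights there are determined by the data and can differ by many orders of magnitude, so a useful running-time bound should not depend on them.

Dai [3] gave perfect samplers for (1) based on coupling from the past and on rejection. One of the rejection samplers was shown to take polynomial time on the complete graph with unit weights. The same sampler, and one of the coupling methods, were shown to take exponential time on the square lattice.

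Anari *et al.* [1] later found a Markov chain that samples from (1) *approximately* in nearly linear time, for all weights. Göbel *et al.* [5] showed that a reversible chain on a finite set $\Omega$, with absolute spectral gap $g$ and smallest stationary probability $\pi_*$, yields a perfect sampler that takes $O(g^{-1}\log(|\Omega|/\pi_*))$ steps on average. The chain of [1] has $g\ge 1/m$. This gives $O(mn\log(nR))$ steps, where $R=\max_e\max\{W_e,1/W_e\}$, and it is the best earlier bound that we know for general graphs and weights. (For the bases of a matroid, [5] also gives a step count that is quadratic in the rank. A step of that walk has to sample an edge from a cut, for which no fast method is given in [1] or [5].)

This paper lowers the bound $mn$ by a polynomial factor at every edge density and removes the dependence on the weights. Time is measured with unit cost for real arithmetic, comparisons, logarithms and uniform random numbers.

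**Theorem 1.** *Let $G$ be a connected simple graph with $n\ge3$ vertices, $m$ edges and positive weights. A forest can be drawn exactly from (1) in expected time*

(a) $O(\min\{n^2\log n,\ nm^{2/3}\log^{7/3}n\})$ *in general;*

(b) $O(n^{3/2}\log^3n)$ *if $G$ is planar;*

(c) $O(mn^{1/2}\log^2n)$ *if all edges have the same weight, whatever its value.*

*The implied constants are absolute.*

The method merges a small set $L$ of vertices into one vertex, the *hub*. For a suitable $L$, a random forest of the merged graph falls into small pieces when the hub is deleted, and this makes it cheap to sample. The merger is then undone exactly, at a cost of about $|L|$ runs of the approximate sampler.

Section 2 fixes the notation and states two known results. Section 3 develops the sampler for the merged graph, and Section 4 shows how to undo the merger. Theorem 1 is proved in Section 5, and Section 6 contains a discussion. The longer proofs are in the appendices.

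## 2. Preliminaries

Auxiliary graphs may have parallel edges. Loops belong to no forest and are discarded. We write $d_x$ for the total weight of the edges at $x$, and $u\leftrightarrow v$ if $u$ and $v$ are connected in the forest under consideration.

For a vertex set $A$ of a graph $H$, let $H/A$ be the graph obtained by merging $A$ into one vertex, with $H/\varnothing=H$. Its forests are the forests of $H$ in which no two vertices of $A$ are connected.

For an edge $e=\{u,v\}$, adding $e$ is a bijection from the forests with $u\nleftrightarrow v$ to the forests containing $e$. Hence

$$W_e\,\mathrm P(u\nleftrightarrow v)=\mathrm P(e\in F)\le1. \tag{2}$$

Suppose that $H$ has a hub $\rho$. The *branch* $B(x)$ of $x\ne\rho$ is the vertex set of the component of $x$ after $\rho$ is deleted from $F$. We put $B(\rho)=\varnothing$. For $x\in B(y)$, let $\operatorname{dist}(x,y)$ be the distance between $x$ and $y$ in $F$.

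The walk of [1] induces the following chain on forests. Choose an edge $e$ uniformly and put $F'=F\cup\{e\}$. If $F'$ has a cycle, delete an edge $f$ of the cycle with probability proportional to $1/W_f$. Otherwise keep $F'$, or delete an edge $f\in F'$, with probabilities proportional to $|F'|$ and $1/W_f$ respectively. This chain satisfies detailed balance. We use its powers.

**Lemma 1.** (From [1, Theorems 1 and 2].) *Let $H$ be a connected weighted graph with $m\ge2$ edges, and let $0<\eta<1/2$. There is a kernel $M$, reversible with respect to $\pi_H$, all of whose rows are within total variation distance $\eta$ of $\pi_H$. One transition of $M$ takes time $O(m\log m\log(m/\eta))$.*

A *$t$-coin* is a Bernoulli variable with mean $t$.

**Lemma 2.** (From [7, Theorem 1].) *For unknown $t\le1/4$, a $2t$-coin can be generated from independent $t$-coins, using at most $38$ of them on average.*

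## 3. Sampling by contraction

### 3.1. Sampling a single path

Fix a graph $H$ and abbreviate $Z(H/A)$ to $Z(A)$. Let $F\sim\pi_{H/A}$ and $x\notin A$. The *link* of $x$ to $A$ is the path $\gamma$ in $F$ that starts at $x$ and ends on reaching $A$. If there is no such path, the link is $\varnothing$, with the conventions $V(\varnothing)=\{x\}$ and $W(\varnothing)=1$. In both cases,

$$\mathrm P(\text{the link is }\gamma)=\frac{W(\gamma)\,Z(A\cup V(\gamma))}{Z(A)},\qquad (F\setminus\gamma\mid\gamma)\sim\pi_{H/(A\cup V(\gamma))}. \tag{3}$$

Algorithm 1 samples the link. It is a recursive form of Wilson's loop-erased walk [12] with two changes. Line 04 lets the walk retreat by one step. Line 01 makes the search proceed from $A$ when $x$ is the hub, so that the walk never steps out of the hub. If no hub is designated, line 01 always takes its second alternative.

**Algorithm 1.** (Sampling a link.)

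```
Link(A, x)
If x = ρ then S = A, S' = {x}; else S = {x}, S' = A                 01
d = the sum of d_s over s ∈ S                                       02
Repeat                                                              03
    With probability 1/(1 + d), return ∅                            04
    Draw a pair (s, e), s ∈ S, e = {s, y}, with probability W_e/d   05
    If y ∈ S', return {e}                                           06
    If y ∉ A ∪ {x}                                                  07
        γ = Link(A ∪ {x}, y)                                        08
        If γ ≠ ∅ and γ ends in S', return γ ∪ {e}                   09
```

A returned path is always read as running from $x$ to $A$. An execution of line 05 is called a *draw*.

**Proposition 1.** *Algorithm 1 terminates almost surely, and its output has the law of the link in (3). The call itself draws each admissible pair $(s,e)$ on average $W_eZ(A\cup\{x\})/Z(A)$ times.*

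*Proof.* We use induction on the number of vertices outside $A$. One pass through the loop returns a path $\gamma$ exactly when it draws the edge of $\gamma$ at $S$ and the inner call, if there is one, returns the rest of $\gamma$. This has probability

$$\frac{W(\gamma)\,Z(A\cup V(\gamma))}{(1+d)\,Z(A\cup\{x\})}.$$

The same formula holds for $\gamma=\varnothing$. These probabilities are proportional to those in (3), and the passes are independent, so the output has the stated law. Summing over $\gamma$ shows that the mean number of passes is $(1+d)Z(A\cup\{x\})/Z(A)$. Each pass draws $(s,e)$ with probability $W_e/(1+d)$. ∎

Let $c(u,v)$ be the expected number of draws in Link$(\{u\},v)$, including those of all inner calls. For an edge $e$, name its ends $u,v$ by a fixed rule so that $v\neq\rho$, and put $c(e)=c(u,v)$.

**Proposition 2.** *Let $H$ have hub $\rho$, and let $F\sim\pi_H$. Then, for $v\ne\rho$,*

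$$c(\rho,v)\le\sum_x d_x\,\mathrm P(x\leftrightarrow v,\ v\nleftrightarrow\rho), \tag{4}$$

*and*

$$\sum_e W_e\,c(e)\le2\sum_x d_x\,\mathrm E|B(x)|. \tag{5}$$

*Proof.* Consider Link$(\{u\},v)$ with $v\ne\rho$. Label each call by the sequence $\sigma=(e_1,\dots,e_j)$ of edges whose draws led to it. The successive arguments are $(A_i,x_i)$, where $A_0=\{u\}$, $x_0=v$ and $A_{i+1}=A_i\cup\{x_i\}$.

By Proposition 1, the expected number of calls with label $\sigma$ is

$$\prod_{i=1}^j W_{e_i}\frac{Z(A_i)}{Z(A_{i-1})}=\frac{W(\sigma)Z(A_j)}{Z(H)}.$$

Each of these calls makes on average $d_sZ(A_{j+1})/Z(A_j)$ draws at each vertex $s$ of its set $S$. The edges of $\sigma$ form two disjoint trees that cover $A_{j+1}$, one containing $u$ and the other $v$. The expected number of draws at $s$ by calls with label $\sigma$ is therefore

$$d_s\frac{W(\sigma)Z(A_{j+1})}{Z(H)}=d_s\,\mathrm P(\sigma\subseteq F,\ u\nleftrightarrow v).$$

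No draw is made at $\rho$. For $s\ne\rho$, the labels with $s\in S$ are of two kinds.

1. No $x_i$ equals $\rho$. Then $\sigma$ is a path from $v$ to $s$ that avoids $\rho$.
2. Some $x_i$ equals $\rho$. Then $\sigma$ is a path $\gamma$ from $v$ to $\rho$, followed by a path, possibly without edges, from a vertex of $(\{u\}\cup V(\gamma))\setminus\{\rho\}$ to $s$. The second path meets $\{u\}\cup V(\gamma)$ only at its start.

A forest with $u\nleftrightarrow v$ contains at most one label of each kind, because paths in a forest are unique. If it contains either, then $s\in B(u)\cup B(v)$. When $u=\rho$ only the first kind occurs, which gives (4). In general,

$$c(u,v)\le2\sum_s d_s\,\mathrm P\big(u\nleftrightarrow v,\ s\in B(u)\cup B(v)\big).$$

For $e=\{u,v\}$, the bijection behind (2) now gives

$$W_e\,c(e)\le2\sum_s d_s\,\mathrm P\big(e\in F,\ e\text{ has an end in }B(s)\big).$$

A forest has $|B(s)|-1$ edges inside $B(s)$ and at most one edge from $B(s)$ to $\rho$. Summing over $e$ proves (5). ∎

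### 3.2. The contraction sampler

By (3), a forest can be built by repeatedly sampling a link and contracting it. Inequality (5) suggests taking the link between the ends of an edge chosen with probability proportional to its weight, as in the random contraction of Karger and Stein [8]. We do this until a time $\theta\in[0,\infty]$, and then finish in the order used by Wilson [12]. A merged vertex that contains the hub becomes the hub.

**Algorithm 2.** (Contraction sampler.)

```
# Inputs: H with hub ρ, and θ; output: F.
F = ∅; draw independent exponential times ξ_e with rates W_e        01
For each e with ξ_e ≤ θ, in increasing order of ξ_e                 02
    If the ends of e in the current H are distinct                  03
        Name them u and v, with v ≠ ρ                               04
        γ = Link({u}, v);  F = F ∪ γ;  H = H/({u} ∪ V(γ))           05
While H has a vertex v ≠ ρ                                          06
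    γ = Link({ρ}, v);  F = F ∪ γ;  H = H/({ρ} ∪ V(γ))               07
```

We apply the algorithm to $G/L$, where $L$ is a nonempty set of vertices that forms the hub. The set $L$ may be random, provided that it is chosen beforehand. Define

$$\Phi(\theta)=\max_{y\in V}\sum_{x\in V}\mathrm E\big[(1+\theta)^{\operatorname{dist}(x,y)};\ x,y\notin L,\ x\in B(y)\big],$$

where the expectation is over both $L$ and $F\sim\pi_{G/L}$.

**Proposition 3.** *Given $L$, Algorithm 2 returns a forest with law $\pi_{G/L}$. Its expected running time, averaged over $L$, is $O((m+D)\log n)$, where the expected number of draws $D$ satisfies*

(i) $D\le\sum_{x}d_x\,\mathrm P(x\notin L,\ x\nleftrightarrow\rho)$ *if $\theta=0$;*

(ii) $D\le4n\Phi(\theta)+2n/\theta$ *if $0<\theta<\infty$;*

(iii) $D\le4n^2$ *if $\theta=\infty$.*

*Proof.* See Appendix A. ∎

Roughly speaking, (5) says that one contraction costs as much as the size of a typical branch, and there are fewer than $n$ contractions. An empty link glues two trees together and may enlarge a branch. The factor $(1+\theta)^{\operatorname{dist}(x,y)}$ accounts for this.

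### 3.3. Choosing the hub

Random terminals are a known way to shorten random walks; see, for example, [4]. They do not by themselves make the branches small, since many paths may pass through one vertex that was not selected. We therefore add a second sample, which favours the vertices that walks often reach.

**Algorithm 3.** (Choosing $L$.)

```
# Inputs: G and an integer 1 ≤ k ≤ n; output: L.  Put a = k/n.
Draw independent sets R_0, ..., R_k, each containing every vertex
independently with probability a                                    01
L = R_0 ∪ {1}                                                       02
For i = 1, ..., k                                                   03
    Draw a forest F_i of G/R_i by Lemma 1, with η = 1/n²            04
    Draw a uniform vertex X_i                                       05
    If the tree of X_i in F_i, viewed in G, contains a vertex
    z_i of R_i, add z_i to L                                        06
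```

If $G/R_i$ has fewer than two edges, line 04 samples its forest directly.

**Proposition 4.** *Algorithm 3 takes time $O(km\log^2n)$. Its output satisfies $\mathrm E|L|\le2k+1$, and $\Phi(\theta)\le8a^{-2}$ for $\theta=a/(8\log n)$.*

*Proof.* See Appendix B. ∎

The approximate samples in line 04 affect only the choice of $L$. They do not affect exactness, which holds for every $L$.

## 4. Rejection sampling based on annealing

### 4.1. Rejection sampling with regeneration

Importance weights with no useful upper bound cannot be used directly for rejection. The following conditions are enough to replace such a bound. Let $\mu$ and $\nu$ be distributions on a finite set, and let $C\ge1$ be known.

(C1) Membership of the support of $\mu$ can be tested. On this support, $\nu(x)=\mu(x)\omega(x)/\zeta$, where $\omega>0$ is computable and $\zeta$ is an unknown constant.

(C2) $\mathrm E_\mu(\omega/\zeta)^2\le C$ and $\mathrm E_\mu(\zeta/\omega)\le C$.

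(C3) A kernel $Q$ satisfies $\nu Q=\nu$ and $Q(x,y)\ge\nu(y)/2$ for all $x,y$.

Algorithm 4 is the atomic regeneration scheme of Lee, Doucet and Łatuszyński [9, Algorithm 4], with a level set of $\omega$ as the atom. Their regeneration probability is a known constant. Ours, $\varepsilon$, is never computed and is used only through coins.

**Algorithm 4.** (Regenerative rejection sampler.)

```
Let c be the largest value of ω among 9 draws from μ                01
A = {x in the support of μ : ω(x) ≤ c}                              02
# Write α = μ(A), ε = α²/(8C) and φ = ν( · | A).
Draw X from φ                                                       03
Repeat                                                              04
    Draw Y from Q(X, ·)                                             05
    If Y ∉ A, set X = Y                                             06
    Else, with probability ε/Q(X, A), output X and stop;            07
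          otherwise draw a new X from φ                             08
```

**Proposition 5.** *Under (C1)–(C3), Algorithm 4 can be implemented using draws from $\mu$ and $Q$, and its output has law $\nu$. The expected number of these draws is bounded in terms of $C$ alone.*

*Proof.* Fix $c$. By the Cauchy–Schwarz inequality,

$$\alpha^2\le\mathrm E_\mu[\omega/\zeta;A]\ \mathrm E_\mu[\zeta/\omega]\le C\nu(A).$$

Hence $\kappa:=Q(x,A)\ge4\varepsilon$ for every $x$.

*Exactness.* Let $Q'$ be the kernel that applies $Q$ and then redraws from $\varphi$ if the result lies in $A$. It preserves $\nu$. A round of the loop stops with probability $\varepsilon$ from every state. Otherwise it moves according to the substochastic kernel $Q''(x,\cdot)=Q'(x,\cdot)-\varepsilon\varphi$. Iterating $\nu=\varepsilon\varphi+\nu Q''$ gives $\nu=\varepsilon\sum_{j\ge0}\varphi (Q'')^j$, which is the law of the output.

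*Implementation.* To sample $\varphi$, draw from $\mu$ and accept with probability $\mathbf 1_A\,\omega/c$. This takes $c/(\zeta\nu(A))\le Cc/(\zeta\alpha^2)$ draws on average.

For line 07, an $\varepsilon$-coin needs two draws from $\mu$, and a $\kappa$-coin needs one draw from $Q$. Toss one of these two coins, chosen at random each time, until a toss succeeds. The successful coin is the $\varepsilon$-coin with probability $t=\varepsilon/(\varepsilon+\kappa)\le1/5$. This produces a $t$-coin from at most $2/\kappa$ tosses on average.

Now choose $j\ge1$ with probability $2^{-j}$, and generate $j$ independent $2t$-coins by Lemma 2. They all succeed with probability $\sum_{j\ge1}t^j=\varepsilon/\kappa$. Thus line 07 costs $O(1/\kappa)$ draws on average, and it is reached with probability $\kappa$.

*Cost.* The mean number of rounds is $1/\varepsilon$. Given $c$, the expected number of draws is therefore $O_C((1+c/\zeta)\alpha^{-4})$. Since $c$ is the maximum of nine draws, $\mathrm P(\alpha\le s)\le s^9$ for $0\le s\le1$, and so $\mathrm E\alpha^{-8}\le9$. Also $\mathrm E(c/\zeta)^2\le9C$. The Cauchy–Schwarz inequality completes the proof. ∎

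### 4.2. Undoing the merger

Let $|L|=k+1\ge2$. We join the vertices of $L$ by $k$ artificial edges and lower the weights of these edges gradually. Each artificial edge gets its own scale, so that the range to be crossed does not depend on the weights of $G$.

For $u,v\in L$, define

$$b(u,v)=\max\Big\{1,\ \max_{\gamma}\min_{e\in\gamma}W_e\Big\},$$

where $\gamma$ runs over the paths from $u$ to $v$ in $G$. Let $\mathcal T$ be a maximum spanning tree of the complete graph on $L$ with weights $b$. It can be found in time $O(m\log n)$: add the edges of $G$ in decreasing order of weight, and record each merger of two components that both meet $L$.

Put

$$\Lambda=2k(m+n),\qquad r=\frac{k}{k+1},\qquad\lambda_j=\Lambda r^j,$$

and let $K$ be the least integer with $\lambda_K\le1/\Lambda$. Then $K=O(k\log n)$.

Let $G_j$ be $G$ together with the edges $g\in\mathcal T$, with weights $\lambda_jb(g)$. Write $\pi_j$ and $Z_j$ for its forest distribution and normalising constant. Let $M_j$ be its kernel from Lemma 1, with $\eta=1/(8K)$.

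Let $N(F)$ be the number of artificial edges in $F$. Under any $\pi_j$, the real edges have law $\pi_{G/L}$ given $N=k$, and law $\pi_G$ given $N=0$.

Following Neal's annealed importance sampling [11], we define two laws on sequences of forests $(X_0,\dots,X_K)$.

- Under $\mu$, first $X_0\sim\pi_0(\cdot\mid N=k)$, and then $X_j\sim M_j(X_{j-1},\cdot)$ for $j=1,\dots,K$.
- Under $\nu$, first $X_K\sim\pi_K$, and then $X_{j-1}\sim M_j(X_j,\cdot)$ for $j=K,\dots,1$.

The weight is $\omega=r^{N(X_0)+\dots+N(X_{K-1})}$. The kernel $Q$ applies $M_K$ twice to $X_K$ and then redraws $X_{K-1},\dots,X_0$ as under $\nu$.

**Algorithm 5.** (From $G/L$ to $G$.)

```
# Inputs: G, L and a perfect sampler for G/L; output: a forest of G.
Draw (X_0, ..., X_K) from ν by Algorithm 4, with C = 41             01
If N(X_K) = 0, output X_K; else go back to line 01                  02
```

**Proposition 6.** *Let $G$ be connected and simple, and let $|L|=k+1\ge2$. Suppose that the sampler for $G/L$ has expected time $t_L$. Then Algorithm 5 returns a forest with law $\pi_G$, in expected time at most*

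$$c_0t_L+O(km\log^3n),$$

*where $c_0\ge1$ is an absolute constant.*

*Proof.* See Appendix C. ∎

If $|L|=1$ there is nothing to undo, and we use the sampler for $G/L$ itself.

## 5. Complexity analysis

### 5.1. General graphs

*Proof of Theorem 1(a).* Algorithm 2 with $L=\{1\}$ and $\theta=\infty$ samples $\pi_G$ in expected time $O(n^2\log n)$, by Proposition 3(iii).

For the second bound, take

$$k=\big\lceil n/(m\log^2n)^{1/3}\big\rceil,\qquad a=k/n,\qquad\theta=a/(8\log n).$$

Choose $L$ once by Algorithm 3. Then run Algorithm 5, using Algorithm 2 as the sampler for $G/L$. The output has law $\pi_G$ for every value of $L$.

The bound in Proposition 6 is linear in $t_L$ and $|L|$, so it can be averaged over $L$. By Propositions 3(ii) and 4, the total expected time is

$$O\big((m+na^{-2}+na^{-1}\log n)\log n+km\log^3n\big).$$

Since $a^{-1}\le(m\log^2n)^{1/3}$ and $n-1\le m\le n^2$, this is $O(nm^{2/3}\log^{7/3}n)$. ∎

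### 5.2. Special graphs

For planar graphs, which include square lattices with unequal weights, the hub can be chosen to split the problem into independent parts.

**Lemma 3.** (From [10].) *Let $0<\delta<1$. In a planar graph with $p$ vertices one can find, in time $O(p\log(p+1))$, a set of $O(\sqrt{p/\delta})$ vertices whose deletion leaves components with at most $\delta p$ vertices each.*

*Proof of Theorem 1(b).* We treat all connected simple graphs $G$ that have a vertex $\rho$ for which $G-\rho$ is planar. We use induction on the number $p$ of vertices of $G-\rho$. Such a graph has $O(p)$ edges.

Apply Lemma 3 to $G-\rho$ with $\delta=(2c_0)^{-2}$, and let $L$ be the resulting set together with $\rho$. Let the components of $G-L$ have $p_1,p_2,\dots$ vertices. Each component, together with the hub, forms a connected piece of $G/L$.

Every cycle of $G/L$ lies in one piece, so the forests of the pieces are independent. Parallel edges can be replaced by a single edge carrying their total weight. If that edge is selected, one of the original edges is then chosen in proportion to its weight. Each piece is thus a smaller graph of the kind under consideration.

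Suppose that the $i$th piece takes expected time at most $c_1p_i^{3/2}\log^3(p_i+1)$. We have $\sum_ip_i^{3/2}\le\delta^{1/2}p^{3/2}$. By Proposition 6, the expected time for $G$ is at most

$$\big(c_1/2+O(1)\big)\,p^{3/2}\log^3(p+1).$$

This closes the induction when $c_1$ is large enough. If $\delta p<1$ there are no pieces, which provides the base case. ∎

*Proof of Theorem 1(c).* Let the common weight be $\beta$, and put $s=\lceil n^{1/2}\log n\rceil$. Root a spanning tree of $G$ and classify the vertices by their depth modulo $s$. Let $L$ consist of the root and the smallest class.

Then $|L|\le1+n/s$, and every vertex is within $s$ edges of $L$. Applying (2) in $G/L$ to the edges of a shortest path from $x$ to $L$ gives $\mathrm P(x\nleftrightarrow\rho)\le s/\beta$. Proposition 3(i) therefore gives $D\le2ms$. By Proposition 6, the total expected time is

$$O\big(ms\log n+(n/s)\,m\log^3n\big)=O(mn^{1/2}\log^2n).\qquad∎$$

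## 6. Discussion

For arbitrary weights, and ignoring logarithms, Theorem 1 replaces the bound $mn$ obtained from [1] and [5] by $n^{5/3}$ on graphs of bounded degree, by $n^{3/2}$ on planar graphs, and by $n^2$ on complete graphs. The last bound is within a factor $O(\log n)$ of the size of the input. It uses only Algorithms 1 and 2, and it covers the complete weighted graphs that occur in graphical models.

We have not tried to make the constants in Section 4 small, and we report no simulations. Our results do not decide the running time of the two-sided bounding chain algorithm, which was left open in [3]. We also do not know whether forests with arbitrary weights can be sampled exactly in nearly linear time on sparse graphs.

## Appendix A. Proof of Proposition 3

*Exactness.* Fix $L$ and the times $\xi_e$. By (3) and Proposition 1, the successive links have the same joint law as if we first drew $F\sim\pi_{G/L}$ and read them from $F$. At every stage, given the past, the unread part of $F$ has the forest distribution of the current graph. The last graph has one vertex, so the output is $F$. In particular, given $L$, the output is independent of the times $\xi_e$.

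*Lines 06–07.* Here vertices are merged only into the hub, so the other vertices keep their weighted degrees. By (4), we may charge $d_x$ to a step whenever $x\leftrightarrow v$ and $v\nleftrightarrow\rho$ in the unread forest. After such a step, $x$ is connected to the hub, and it remains so. Hence $x$ is charged at most once, and only if it was not connected to the hub when line 06 was first reached. This proves (i). It also shows that, given the graph at that moment, these lines make at most $\sum_xd_x$ draws on average.

*Lines 02–05.* Let $\mathcal C_t=\{e:\xi_e\le t\}$, where we assign times to all edges of $G$. Let $I_f(t)$ be the event that the ends of $f$ are not connected in $(V,\mathcal C_t)$, and put

$$w(t)=\sum_{f\in\mathcal E}W_f\,\mathrm P(I_f(t)).$$

This is the expected rate at which the number of components of $(V,\mathcal C_t)$ falls, so $\int_0^\infty w(t)\,dt\le n$. As $w$ is nonincreasing, $w(\theta)\le n/\theta$.

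Let $H_t$ be the current graph at time $t$. An edge $f$ of $H_t$ is not in $\mathcal C_t$, and it satisfies $I_f(t)$. In particular, lines 06–07 make at most $2w(\theta)\le2n/\theta$ draws on average. They make none if $\theta=\infty$, because $G$ is connected.

For $y\in V$, let $B_t(y)$ be the branch of the image of $y$ in the unread forest of $H_t$. Each edge $e$ of $H_t$ is processed at rate $W_e$. By (5), the expected number of draws in lines 02–05 is at most

$$2\int_0^\theta\sum_{f\in\mathcal E}W_f\sum_{y\in f}\mathrm E\big[|B_t(y)|;\ I_f(t)\big]\,dt. \tag{6}$$

The bound $|B_t(y)|\le n$ now gives (iii).

For (ii), let $J_t\subseteq\mathcal C_t$ be the set of processed edges whose link was empty. The graph $H_t$ is obtained from $G/L$ by contracting $J_t$ and the links read so far. Each contracted set was acyclic in the graph current at the time, and the unread part of $F$ is acyclic in $H_t$. So $J_t$ is disjoint from $F$, and $F\cup J_t$ is a forest of $G/L$. For $y\notin L$, the branch of $y$ in this forest has at least $|B_t(y)|$ vertices.

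For $y\notin L$, define $U_t(y)$ to be the set of $x\notin L$ for which some $J\subseteq\mathcal C_t\setminus F$ has the following properties:

- $F\cup J$ is a forest of $G/L$;
- in this forest, $x\in B(y)$ and the path from $x$ to $y$ contains $J$.

For $y\in L$, put $U_t(y)=\varnothing$. Taking $J$ to be the part of $J_t$ on the path from $x$ to $y$ shows that $|B_t(y)|\le|U_t(y)|$.

Given $L$ and $F$, the size $|U_t(y)|$ is increasing in $\mathcal C_t$ and the event $I_f(t)$ is decreasing. Under a product measure, an increasing and a decreasing function have nonpositive covariance, by Harris's inequality [6]. Since $\mathcal C_t$ is independent of $(L,F)$,

$$\mathrm E\big[|B_t(y)|;\ I_f(t)\big]\le\mathrm P(I_f(t))\ \mathrm E|U_t(y)|.$$

Next, $\mathrm P(J\subseteq\mathcal C_t)\le t^{|J|}W(J)$ and $\pi_{G/L}(F)W(J)=\pi_{G/L}(F\cup J)$. Take a union bound over $J$, and sum first over the subsets $J$ of the path from $x$ to $y$ in a fixed forest $F\cup J$. That inner sum equals $(1+t)^{\operatorname{dist}(x,y)}$. Hence $\mathrm E|U_t(y)|\le\Phi(\theta)$ for $t\le\theta$. The expression (6) is then at most $4n\Phi(\theta)$, which proves (ii).

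*Running time.* Sorting the times takes $O(m\log n)$. Store the edges at each current vertex in a balanced binary tree with subtree weight sums, and track the merged vertices by union–find. Merging two vertices concatenates their trees, in time $O(\log n)$.

The set $A$ changes by one vertex at each call or return. Store it in another such tree, with weights $d_s$, and store paths as linked lists. Every draw, call and return then takes time $O(\log n)$, and the number of calls is at most $n$ plus the number of draws.

A loop created by a merger is removed from the tree when it is drawn. Until then it only causes idle passes in Algorithm 1, which change neither the output nor the number of other draws. There are at most $2m$ such removals. ∎

## Appendix B. Proof of Proposition 4

The running time follows from Lemma 1, and the bound on $\mathrm E|L|$ is immediate.

*Traces.* Run Link$(\varnothing,x)$ on $G$ with no hub. The *trace* of $x$ is the list of the distinct second arguments of its calls, in order of first appearance. It begins with $x$. Let $\tau_x(A)$ be the set of vertices that come before the first vertex of $A$ in the trace. If the trace misses $A$, this is the whole trace.

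For $x\notin A$, run Link$(A,x)$ on $G$ with the same random choices and no hub. The two runs agree until an edge into $A$ is first drawn. At that moment every pending call of Link$(A,x)$ returns. This couples the link to the trace as follows:

- the link of $x$ to $A$ ends at the first vertex of $A$ in the trace, and it is empty if there is no such vertex;
- all its vertices outside $A$ lie in $\tau_x(A)$.

If $x\in A$, we regard the link as a path without edges that ends at $x$.

Fix $L$ and $x,y\notin L$. Generate the link $\gamma$ of $x$ to $L$ from a trace $\tau_x$. By (3), we can then generate the link of $y$ to $L\cup V(\gamma)$ from an independent trace $\tau'_y$. We have $x\in B(y)$ exactly when the second link ends at a vertex $z\in V(\gamma)\setminus L$. In that case,

$$z\in\tau_x(L)\cap\tau'_y(L),\qquad\text{and the path from $x$ to $y$ lies in }\tau_x(L)\cup\tau'_y(L). \tag{7}$$

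The traces are independent of $L$, and the sets in (7) shrink when $L$ grows.

*Branch sizes.* Suppose first that the forests $F_i$ are exact. Let $L_1$ be the set of those $z_1,\dots,z_k$ that are defined. The sets $R_0$ and $L_1$ are independent subsets of $L$. With $B(y)=\varnothing$ for $y\in L$, (7) gives

$$\mathrm E|B(y)|\le\sum_z\Big(\sum_x\mathrm P\big(z\in\tau_x(R_0)\big)\Big)\,\mathrm P\big(z\in\tau'_y(L_1)\big).$$

The vertex $z_i$ has the law of the first vertex of $R_i$ in the trace of $X_i$. Therefore

$$\mathrm P(z_i=z)=\frac an\sum_x\mathrm P(z\text{ is in the trace of }x\text{ and no earlier vertex is in }R_0)\ \ge\ \frac an\sum_x\mathrm P\big(z\in\tau_x(R_0)\big).$$

Let $z_{k+1}$ be a further independent copy of $z_1$. At most one of $z_1,\dots,z_{k+1}$ can appear in the trace of $y$ strictly before all the others. By exchangeability, as in Clarkson's sampling argument [2],

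$$\mathrm E|B(y)|\le\frac na\,\mathrm P\big(z_{k+1}\in\tau'_y(L_1)\big)\le\frac{n}{a(k+1)}\le a^{-2}.$$

Using approximate forests changes the law of $L$ by at most $k/n^2\le1/n$ in total variation. Hence $\mathrm E|B(y)|\le a^{-2}+1$ for Algorithm 3.

*Long paths.* For $s\ge0$ we have $\mathrm P(|\tau_x(R_0)|\ge s)\le\mathrm e^{-as}$. Since $R_0\subseteq L$ whatever the forests $F_i$ are, (7) gives

$$\mathrm P\big(x\in B(y),\ \operatorname{dist}(x,y)=\ell\big)\le2\mathrm e^{-a\ell/2}.$$

As $\theta\le a/4$, the distances $\ell>1/\theta$ contribute at most $2n^2\mathrm e^{-a/(4\theta)}=2$ to $\Phi(\theta)$. For the other distances, $(1+\theta)^\ell\le\mathrm e$. Thus

$$\Phi(\theta)\le\mathrm e\,(a^{-2}+1)+2\le8a^{-2}.\qquad∎$$

## Appendix C. Proof of Proposition 6

We first control the two ends of the annealing schedule.

**Lemma 4.** *We have $\pi_K(N=0)\ge1/2$ and $\pi_0(N=k)\ge1/2$.*

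*Proof.* Let $g=\{u,v\}\in\mathcal T$. Either $b(g)=1$, or $u$ and $v$ are joined in $G$ by a path whose edges all have weight at least $b(g)$. In both cases (2) gives $\pi_K(u\nleftrightarrow v)\le n/b(g)$. Applying (2) to $g$ itself gives $\pi_K(g\in F)\le n\lambda_K$. Hence $\pi_K(N>0)\le kn/\Lambda\le1/2$.

For the second claim, let $L'$ and $L''$ be the vertex sets of the two components of $\mathcal T-g$. Let $Y$ be the set of vertices reachable from $L'$ along edges of $G$ of weight greater than $b(g)$. Since $\mathcal T$ is a maximum spanning tree, $b(x,y)\le b(g)$ for all $x\in L'$ and $y\in L''$. So $Y$ misses $L''$. Therefore $g$ is the only artificial edge leaving $Y$, and every real edge leaving $Y$ has weight at most $b(g)$.

If $g\notin F$ and $u\leftrightarrow v$, the path between $u$ and $v$ contains a real edge $f$ that leaves $Y$. For fixed $f$, replacing $f$ by $g$ is an injection into the set of forests. In $G_0$ it multiplies the weight by at least $\Lambda$. This case therefore has $\pi_0$-probability at most $m/\Lambda$. Also $\pi_0(u\nleftrightarrow v)\le1/\Lambda$, by (2). Hence $\pi_0(N<k)\le k(m+1)/\Lambda\le1/2$. ∎

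*Proof of Proposition 6.* We verify (C1)–(C3), taking the support of $\nu$ as the state space.

*Condition (C1).* Reversibility of the kernels $M_j$ gives

$$\nu(x)=\pi_0(x_0)\prod_{j=1}^K M_j(x_{j-1},x_j)\frac{\pi_j(x_{j-1})}{\pi_{j-1}(x_{j-1})}=\frac{Z_0}{Z_K}\,\omega(x)\,\pi_0(x_0)\prod_{j=1}^K M_j(x_{j-1},x_j).$$

So the support of $\mu$ consists of the states with $N(x_0)=k$, and (C1) holds with $\zeta=Z_K/(Z_0\,\pi_0(N=k))$. By Lemma 4,

$$Z_K/Z_0\le\zeta\le2Z_K/Z_0.$$

*Condition (C2).* We use $Z_j$ for all integers $j$. Since $r^k\ge1/\mathrm e$, we have $Z_j/\mathrm e\le Z_{j+1}\le Z_j$.

For $i\in\{2,-1\}$, the function $r^{iN}$ has mean $Z_{j+i}/Z_j$ under $\pi_j$. Its maximum is at most $\mathrm e^2$ times its minimum. For $j\ge1$, Lemma 1 therefore gives

$$\mathrm E_\mu\big[r^{iN(X_j)}\mid X_0,\dots,X_{j-1}\big]\le(1+\mathrm e^2\eta)\,\frac{Z_{j+i}}{Z_j}.$$

For $j=0$ we have $N(X_0)=k$, with $r^{2k}\le Z_2/Z_0$ and $r^{-k}\le\mathrm e\le \mathrm e\,Z_{-1}/Z_0$. Moreover $(1+\mathrm e^2\eta)^K\le\mathrm e$. Multiplying these bounds and telescoping, we obtain

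$$\mathrm E_\mu\omega^2\le\mathrm e\,\frac{Z_KZ_{K+1}}{Z_0Z_1}\le\mathrm e^2\Big(\frac{Z_K}{Z_0}\Big)^2,\qquad \mathrm E_\mu\omega^{-1}\le\mathrm e^2\,\frac{Z_{-1}}{Z_{K-1}}\le\mathrm e^3\,\frac{Z_0}{Z_K}.$$

Since $2\mathrm e^3<41$, condition (C2) holds with $C=41$.

*Condition (C3).* The kernel $Q$ preserves $\nu$ because $M_K$ preserves $\pi_K$. Reversibility and the Cauchy–Schwarz inequality give the standard estimate

$$\frac{M_K^2(x,y)}{\pi_K(y)}=\sum_z\frac{M_K(x,z)M_K(y,z)}{\pi_K(z)}\ge\Big(\sum_z\min\{M_K(x,z),M_K(y,z)\}\Big)^2\ge(1-2\eta)^2\ge\frac12.$$

The rest of the sequence is drawn from its conditional law under $\nu$, so every row of $Q$ dominates $\nu/2$.

*Conclusion.* By Proposition 5, line 01 of Algorithm 5 gives $X_K\sim\pi_K$ exactly. By Lemma 4, line 02 accepts with probability at least $1/2$, and the accepted forest has law $\pi_G$.

The expected total number of draws from $\mu$ and $Q$ is thus bounded by an absolute constant. Each draw uses at most one sample from $\pi_{G/L}$ and at most $K+2$ transitions of the kernels $M_j$. Each transition takes time $O(m\log^2n)$. Every draw uses fresh randomness, so Wald's identity gives the stated bound. ∎
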